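# DISTRIBUTED CONVEX OPTIMIZATION WITH PARTIALLY SHARED INEQUALITY CONSTRAINTS: NEARLY MATCHING BOUNDS FOR EVERY PLACEMENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a smooth convex sum over a network when each Lipschitz convex constraint is known only to a prescribed subset of the agents. Accuracy is measured by the exact penalty function. For every connected graph and every placement of the constraints, we bound the number of communication rounds in terms of the value ρ of a matrix game between agents and constraints. A level method that knows the graph and the placement, and can project onto single constraints, attains an error with leading term O(ρ/K) after K rounds. Conversely, for p constraints and in dimension O(pK), no linear-span method improves this term by more than a factor polylogarithmic in the network size, even with unlimited local computation and message size. In particular, the optimal dimension-free rate of such methods is O(1/K²) if some agent knows every constraint, and Θ(1/K) otherwise. For several placements the bounds agree up to absolute constants. Another example shows that a logarithmic gap is unavoidable in terms of ρ.

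*Mathematics subject classification*: 90C25, 68Q25.

*Keywords and phrases*: distributed algorithm, exact penalty function, lower bound, level method.

## 1. Introduction

The constraints of a network system are often known to many of its agents without being known to all of them. A capacity limit, for instance, may be stored at several sites. It is natural to ask how such replication affects the communication needed to optimize the system.

Much of the literature treats two extreme cases. In the first, every agent knows every constraint. Li et al. [8] use this assumption to turn the constraints into a common exact penalty. Their proximal-gradient method, which builds on Chen and Ozdaglar [5], has a stated rate of O(1/k) in iterations and O(1/√K) in communication steps.

In the second case, each constraint or nonsmooth term belongs to one agent, as in Nedić et al. [9]. Lower bounds of order 1/K for nonsmooth sums are due to Arjevani and Shamir [3] and, for proximal oracles, to Woodworth and Srebro [12]. Scaman et al. [11] obtain the order Δ/K on a graph of diameter Δ. The contrast between the two cases is studied by Alghunaim et al. [2] and, for affine constraints, by Yarmoshik et al. [13]. Redundant constraints have also been used for resilience [15].

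The lower bounds of [3, 11] split a chain between two agents. This argument needs two constraints that no agent holds together. It does not apply when, for example, each of many agents lacks just one constraint. We know of no earlier matching bounds for such overlapping knowledge.

In this paper we treat arbitrary placements. Let δ_{vs} be the graph distance from agent v to the nearest agent that knows constraint s, and put

$$\rho=\min_{\mu}\max_s\sum_v\mu_v\delta_{vs}=\max_{\lambda}\min_v\sum_s\lambda_s\delta_{vs},\tag{1.1}$$

where μ and λ are probability vectors. Let N be the number of agents, L the smoothness constant of the objective, M the Lipschitz constant of the constraints, R a bound on the norm of a solution, and c an exact penalty parameter. In the linear-span model of Section 3, we prove the following.

- Accuracy ε is attained in O(ρcMR/ε + ΔR√(L/ε) + Δ log(2 + cMR/ε)) rounds (Theorem 4.1).
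- After K ≥ Δ rounds, the worst-case error is at least ρcMR/(512J²√(ln 2N) K), where J = 1 + ⌊log₂Δ⌋ (Theorem 4.4). This holds even for a linear objective and a known Slater point.
- If each agent lacks exactly one constraint, a different one for each agent, then Θ(cMR/(Nε)) rounds are necessary and sufficient as ε → 0, on every connected graph. For another placement, the factor √(ln 2N) above is necessary (Section 5).

The lower bound rests on a chain whose stages cannot be passed without combining information from a prescribed collection of constraints. The algorithm adapts the accelerated level methods of Lan [7] and Chen et al. [6], and its feasibility estimate adapts Blackwell's approachability argument [4]. Zhang and Jaillet [14] study updates on several time scales and obtain bounds in terms of an average update period. We need a separate bound for each constraint in terms of its own delay.

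Section 2 analyses a level procedure with delays. Section 3 states the problem and the algorithm. Section 4 proves the two bounds, Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

**2.1. Notation and definitions.** All spaces are Euclidean, and B_R is the closed ball of radius R about the origin. For a closed proper convex function ψ and α > 0, we write Prox_ψ^α{x} for the minimizer of ψ(z) + (α/2)‖z − x‖².

**Proposition 2.1.** *Let Π be the orthogonal projector onto a subspace U. Let ψ be closed, proper and convex, with ψ(Πz) ≤ ψ(z) for all z. If x ∈ U, then Prox_ψ^α{x} lies in U. So does the least-norm subgradient of ψ at x, when it exists.*

*Proof.* Replacing z by Πz does not increase the function defining the proximal point, and the minimizer is unique. If g ∈ ∂ψ(x), then ψ(z) ≥ ψ(Πz) ≥ ψ(x) + ⟨Πg, z − x⟩ for all z, so Πg ∈ ∂ψ(x). □

**2.2. A level procedure with delayed cuts.** Let F be convex with L-Lipschitz gradient, and let X₁, …, X_p be closed convex sets, each meeting B_R. Fix a level η and a horizon T ≥ 1. There is one oracle for F and one for each X_s. Given a point q, they return the *cuts*

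$$\{z: F(q)+\langle\nabla F(q),z-q\rangle\le\eta\}\quad\text{and}\quad\{z:\langle q-q',z-q'\rangle\le0\},$$

respectively, where q′ is the projection of q onto X_s. The oracles have positive integer delays n₀, n₁, …, n_p, with n₀ belonging to F. A cut requested at step t from an oracle of delay n is *in force* from step t + n + 1 onwards. The cut for F at the origin is in force from step 0.

Put W_t = t(t + 1)/2. Step t = 0, …, T consists of the following operations.

1. Let Ω_t be the intersection of the cuts in force. If Ω_t misses B_R, *stop*. Otherwise let z_t be its least-norm point, and put σ_t = Σ_{τ≤t} τz_τ.
2. Query each oracle whose delay n satisfies t ≡ T (mod n) and t + 2n ≤ T at the point

$$q=\frac{\sigma_t+(W_{t+2n}-W_t)z_t}{W_{t+2n}}.$$

Write x_t = σ_t/W_t for t ≥ 1. The output is x_T.

**Proposition 2.2.** *If the procedure stops, then no point of B_R ∩ X₁ ∩ ⋯ ∩ X_p satisfies F ≤ η. Otherwise,*

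$$F(x_T)\le\eta+\frac{18Ln_0^2R^2}{T^2},\qquad \operatorname{dist}(x_T,X_s)\le\frac{7n_sR}{T}\quad(1\le s\le p).$$

*Proof.* A point of ⋂X_s with F ≤ η satisfies every cut. This gives the first assertion.

Suppose that the procedure does not stop. Then every x_t lies in Ω₀ ∩ B_R, so

$$F(x_t)-\eta\le LR^2/2,\qquad\operatorname{dist}(x_t,X_s)\le2R.\tag{2.1}$$

Fix an oracle, with delay n. If T < n, its estimate follows from (2.1). Otherwise let t₁ ∈ [n, 2n) be congruent to T modulo n.

The sets Ω_t decrease, so ‖z_τ − z_t‖² ≤ ‖z_τ‖² − ‖z_t‖² for τ ≥ t. For a query q made at step t, put

$$W=W_{t+2n},\qquad h_t=\|z_{t+2n}\|^2-\|z_t\|^2,\qquad \omega=W(x_{t+2n}-q)=\sum_{\tau=t+1}^{t+2n}\tau(z_\tau-z_t).$$

Then

$$\|\omega\|^2\le4n^2(t+2n)^2h_t,\qquad\sum_t h_t\le2R^2,\tag{2.2}$$

where the sum runs over the query times t₁ − n, t₁, …, T − 2n.

For the oracle of X_s, let D_t = W_t dist(x_t, X_s) and u = q − q′. The points z_τ with τ > t + n satisfy the cut, and so does all of X_s. Hence

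$$W\langle u,x_{t+2n}-q'\rangle\le W_{t+n}\langle u,x_{t+n}-q'\rangle\le\|u\|D_{t+n}.$$

Since W(x_{t+2n} − q′) = Wu + ω,

$$\begin{aligned}D_{t+2n}^2\le\|Wu+\omega\|^2&=2W\langle u,Wu+\omega\rangle-W^2\|u\|^2+\|\omega\|^2\\&\le 2W\|u\|D_{t+n}-W^2\|u\|^2+\|\omega\|^2\le D_{t+n}^2+\|\omega\|^2.\end{aligned}$$

By (2.1), D_{t₁} ≤ 2nTR. Summing and using (2.2) gives D_T² ≤ 12n²T²R². The distance estimate follows from W_T ≥ T²/2.

For the oracle of F, let Φ_t = W_t(F(x_t) − η), and let ℓ be the linearization of F at q. Smoothness, the cut and convexity give, in turn,

$$\Phi_{t+2n}\le W(\ell(x_{t+2n})-\eta)+\frac{L\|\omega\|^2}{2W}\le W_{t+n}(\ell(x_{t+n})-\eta)+4Ln^2h_t\le\Phi_{t+n}+4Ln^2h_t.$$

By (2.1), Φ_{t₁} ≤ Ln²R². Thus Φ_T ≤ 9Ln²R², as required. □

## 3. Problem and algorithm

**3.1. Problem.** Let G = (V, E) be a connected undirected graph with N ≥ 2 vertices, distance δ(·,·) and diameter Δ. Consider

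$$\min_{x\in\mathbb R^d}F(x)=\sum_{v\in V}f_v(x)\quad\text{such that}\quad g_s(x)\le0,\quad s=1,\dots,p.\tag{3.1}$$

Only agent v knows f_v. The function g_s is known to the agents in a nonempty set A_s ⊂ V, and we call (A₁, …, A_p) the *placement*. Put

$$S_v=\{s:v\in A_s\},\qquad\delta_{vs}=\min_{a\in A_s}\delta(v,a),\qquad X_s=\{x:g_s(x)\le0\}.$$

The value ρ in (1.1) is zero if some agent knows all the constraints. Otherwise the uniform λ shows that ρ ≥ 1/p.

As in [8], we use the penalized objective

$$F_c(x)=F(x)+cP(x),\qquad P(x)=\max\{0,g_1(x),\dots,g_p(x)\}.$$

**Assumption 3.1.** *The constants L ≥ 0 and M, R, c > 0 satisfy the following.*

(a) *Each f_v is convex and differentiable, and ∇F is L-Lipschitz.*

(b) *Each g_s is convex and M-Lipschitz.*

(c) *Problem (3.1) has a solution x\* ∈ B_R, with value F\*.*

(d) *The penalty is exact, that is, min F_c = F\*.*

The *error* of a point x is F_c(x) − F\*. If c/2 is also exact, an error of at most ε implies both F(x) ≤ F\* + ε and P(x) ≤ 2ε/c.

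**3.2. Admissible methods.** We use the linear-span model of [3, 11], with strong local oracles. The graph, the placement and the constants in Assumption 3.1 are known to all agents. The *memory* of an agent is a subspace of ℝ^d, initially {0}. In one round, every agent adds the memories of its neighbours to its own.

Before and after each round, agent v may perform any finite number of local operations. In one operation, it chooses x, u₁, …, u_m from its memory and a proper function

$$\psi=\varphi\big(f_v,\ (g_s)_{s\in S_v},\ \langle u_1,\cdot\rangle,\dots,\langle u_m,\cdot\rangle\big).$$

Here φ is closed, convex and nondecreasing in each argument, and may take the value +∞. The agent then adds to its memory either Prox_ψ^α{x}, for any α > 0, or the least-norm subgradient of ψ at x. Scalars may be computed and sent without restriction. Each agent outputs a point of its memory.

These operations include gradient steps, proximal steps for the local penalty, and projections onto any intersection of locally known constraints.

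**3.3. Distributed level algorithm.** Let μ attain the minimum in (1.1). In Algorithm 1, each agent runs its own copy of the level procedure and queries a constraint more often the closer it is. The results are then averaged with the weights μ.

---

**Algorithm 1**

*Initialization.* In Δ rounds, all agents learn F(0) and ∇F(0). Set x̂ = 0, b = F(0) − R‖∇F(0)‖ and Γ = R‖∇F(0)‖ + cMR.

*While Γ > ε, perform the following phase.*

1. Set η = b + Γ/2, H = ⌈84cMR/Γ⌉ and k = 1 + ⌊168ρcMR/Γ + 30ΔR√(L/Γ)⌋.
2. Each agent v runs the procedure of Section 2.2 with T = kH, n₀ = 2ΔH and n_s = max{1, 2Hδ_{vs}}. It then broadcasts its output x^v, or reports that it stopped.
3. If some agent stopped, replace b by b + Γ/4. Otherwise replace x̂ by Σ_v μ_v x^v.
4. Replace Γ by 3Γ/4.

*Output* x̂.

---

Steps (i − 1)H + 1, …, iH of the procedure are performed just before round i of the phase, and step 0 belongs to the first batch. Queries travel along shortest paths. A query made at step t of batch i to an agent at distance δ ≥ 1 is answered before batch i + 2δ. The first step of that batch is at most t + 2δH + 1, so every cut arrives in time.

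A phase therefore takes at most k + Δ rounds. The least-norm point of a polyhedron is a linear combination of its normals, so the algorithm is admissible.

## 4. Main results

**Theorem 4.1.** *Under Assumption 3.1, Algorithm 1 gives all agents a common point of error at most ε within*

$$O\Big(\frac{\rho\,cMR}{\varepsilon}+\Delta R\sqrt{\frac L\varepsilon}+\Delta\log\Big(2+\frac{cMR}\varepsilon\Big)\Big)$$

*rounds. The implied constant is absolute.*

*Proof.* We show that b ≤ F\* and F_c(x̂) ≤ b + Γ at the start of every phase and at termination. This holds initially, by convexity and P(0) ≤ MR.

If an agent stops, then η < F\* by Proposition 2.2. The new b is less than η and the sum b + Γ is unchanged, so both inequalities persist.

If no agent stops, put x̄ = Σμ_v x^v. Proposition 2.2 and convexity give

$$F(\bar x)\le\eta+\frac{72L\Delta^2R^2}{k^2},\qquad g_s(\bar x)\le M\sum_v\mu_v\operatorname{dist}(x^v,X_s)\le\frac{7MR}{k}\Big(2\rho+\frac1H\Big).$$

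By the choice of k and H, each of the three resulting error terms in F_c(x̄) is at most Γ/12. Hence F_c(x̄) ≤ b + 3Γ/4, and both inequalities persist again.

Since x\* minimizes F_c, we have ‖∇F(x\*)‖ ≤ cM. The initial Γ is therefore at most 2cMR + LR². Summing k + Δ over the geometrically decreasing values of Γ proves the theorem. □

We turn to the lower bound. Let y ∈ ℝ^p₊ satisfy ‖y‖ ≥ 1, and put

$$e=y/\|y\|,\qquad Q=I-(1-1/\|y\|)ee^T.\tag{4.1}$$

The matrix Q is symmetric and invertible, with ‖Q‖ ≤ 1 and Qy = e. Call a set S ⊂ {1, …, p} *deficient* if Σ_{s∉S} y_s² ≥ 1. The next lemma says that the columns of Q indexed by a deficient set do not suffice to approximate e.

**Lemma 4.2.** *Let S be deficient, and let π be the orthogonal projector onto the span of the columns of Q indexed by S. Then ‖πe‖ ≤ 1/√2.*

*Proof.* Obtain y′ from y by setting the entries in S to zero, and put β = ‖y′‖² ≥ 1. The vector ξ = Q⁻¹y′ is orthogonal to the columns indexed by S. The map Q⁻¹ multiplies the component along e by ‖y‖ and fixes e^⊥. Thus ⟨ξ, e⟩ = β and ‖ξ‖² ≤ β² + β ≤ 2β². It follows that ‖e − πe‖ ≥ 1/√2. □

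**Proposition 4.3.** *Let r₁, …, r_J be positive integers, and let y¹, …, y^J ∈ ℝ^p₊. Suppose that for every agent v there is a j with*

$$\sum_{s:\ \delta_{vs}\ge r_j}(y^j_s)^2\ge1.\tag{4.2}$$

*Put Y = Σ_j ‖y^j‖₁/r_j. For each integer K ≥ max_j r_j there is a problem satisfying Assumption 3.1, with identical linear functions f_v and an explicit Slater point, on which every point in the memory of any agent after K rounds has error at least*

$$\frac{cMR}{64\sqrt J\,YK}.$$

*Proof.* An index j with ‖y^j‖ < 1 never satisfies (4.2), and discarding it only strengthens the conclusion. So assume that ‖y^j‖ ≥ 1 for all j.

*Step 1: the instance.* Take slots i = 1, …, K + 1. Place one *stage of type j* in slot i whenever r_j divides i − 1. Number all the stages 1, …, T in the order of their slots, breaking ties arbitrarily. The number of stages of type j is ν_j = ⌊K/r_j⌋ + 1 ≤ 2K/r_j.

For a stage k of type j, define e_k, Q_k and deficiency from y^j as in (4.1), and put a_k = R²/(4Jν_j). Consider the points x = (m₁, w₁, …, m_T, w_T, m_{T+1}), with m_k ∈ ℝ and w_k ∈ ℝ^p, under the norm

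$$\|x\|^2=\sum_{k=1}^Ta_k(m_k^2+\|w_k\|^2)+\tfrac12R^2m_{T+1}^2.$$

This is the standard Euclidean norm after a rescaling of the coordinates. Define the closed convex sets

$$\begin{aligned}C_0&=\{x:\ m_1=1,\ \ \|w_k\|\le m_k,\ \ \langle e_k,w_k\rangle\le\tfrac34m_k+\tfrac14m_{k+1}\ \text{ for all }k\le T\},\\C_s&=\{x\in C_0:\ [Q_k(m_ke_k-w_k)]_s=0\ \text{ for all }k\le T\},\qquad 1\le s\le p.\end{aligned}$$

The point x° with all m_k = 1 and w_k = e_k lies in every C_s and has norm R.

Add a scalar variable ζ, put κ = cM/(2√2), and define

$$f_v(x,\zeta)=\frac{\kappa\zeta}N,\qquad g_s(x,\zeta)=\frac M{\sqrt2}\big(\operatorname{dist}(x,C_s)-\zeta\big).$$

With D(x) = max_{1≤s≤p} dist(x, C_s),

$$F_c(x,\zeta)=\kappa\big[\zeta+2\max\{0,D(x)-\zeta\}\big]\ge\kappa D(x).\tag{4.3}$$

Hence (x°, 0) is a solution, F\* = 0, and Assumption 3.1 holds. The parameter c/2 is exact as well, and (0, 2R) is a Slater point.

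*Step 2: invariant subspaces.* Let S be deficient for stage k. Let U(k, S) be the subspace on which w_k lies in the span of the columns of Q_k indexed by S, and all variables with index greater than k vanish. Its projector Π replaces w_k by πw_k, sets the later variables to zero, and leaves the others unchanged.

We claim that ΠC₀ ⊂ C₀. The conditions of the stages before k are unaffected, and those of later stages hold at zero. At stage k we have ‖πw_k‖ ≤ m_k and, by Lemma 4.2,

$$\langle e_k,\pi w_k\rangle\le\|\pi e_k\|\,\|w_k\|\le m_k/\sqrt2\le\tfrac34m_k.$$

This proves the claim. For s ∈ S we also have [Q_kπw_k]_s = [Q_kw_k]_s. Thus ΠC_s ⊂ C_s, and so dist(Πx, C_s) ≤ dist(x, C_s) for all x.

By Proposition 2.1, if S_v ⊂ S and the memory of v lies in U(k, S) × ℝ, then it stays there under all local operations.

*Step 3: the speed of information.* For integer times t ≥ 0, we define recursively when an agent has *passed* a stage. Every agent has passed stage 0 at all times. Put

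$$S_k(v,t)=\{s:\ \text{some }a\in A_s\text{ has passed stage }k-1\text{ at time }t-\delta(v,a)\ge0\}.$$

Agent v has passed stage k at time t if it has passed stage k − 1 at that time and S_k(v, t) is not deficient for stage k. Induction on k and the triangle inequality give the following property.

(∗) If t′ ≥ t + δ(u, v), then S_k(u, t) ⊂ S_k(v, t′), and every stage passed by u at time t is passed by v at time t′.

We claim that if v has passed all the stages in slots 1, …, i at time t, then t ≥ i. This is trivial for i = 0. For i ≥ 1, choose j as in (4.2). Some slot i′ ≥ 1 with i − r_j < i′ ≤ i contains a stage k of type j. As S_k(v, t) is not deficient, it contains an s with δ_{vs} ≥ r_j. So some agent had passed stage k − 1, and hence all the stages in slots 1, …, i′ − 1, at a time no later than t − r_j. By induction, t − r_j ≥ i′ − 1 ≥ i − r_j, which proves the claim.

There are K + 1 slots. So at each time t ≤ K, each agent v has a first stage k ≤ T that it has not passed. The set S_k(v, t) is then deficient and contains S_v. Put U_{v,t} = U(k, S_k(v, t)).

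By (∗), U_{u,t} ⊂ U_{v,t+1} whenever δ(u, v) ≤ 1 and t < K. Together with Step 2, this shows by induction on t that the memory of v after t ≤ K rounds lies in U_{v,t} × ℝ.

*Step 4: the error.* Let x ∈ U_{v,K}. By Step 2 and Proposition 2.1, its projection onto C₀ also lies in U_{v,K}. This projection does not increase D, since it is nonexpansive and fixes each C_s. We may therefore assume that x ∈ C₀.

Then m₁ = 1, m_{T+1} = 0 and m_k − ⟨e_k, w_k⟩ ≥ (m_k − m_{k+1})/4 for each k. Summing, and using Qy = e at each stage, we obtain

$$\frac14\le\sum_{k=1}^T\langle e_k,m_ke_k-w_k\rangle=\sum_j\sum_sy_s^j\Lambda_{js}(x),\qquad\Lambda_{js}(x)=\sum_{k\text{ of type }j}[Q_k(m_ke_k-w_k)]_s.$$

The linear functional Λ_{js} vanishes on C_s. Since ‖Q_k‖ ≤ 1, the Cauchy–Schwarz inequality bounds its norm by √(8J) ν_j/R. Therefore

$$\frac14\le\frac{\sqrt{8J}}R\,D(x)\sum_j\nu_j\|y^j\|_1\le\frac{2\sqrt{8J}\,KY}{R}\,D(x).$$

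Combining this with (4.3) completes the proof. □

It remains to obtain suitable vectors y^j from the game (1.1).

**Theorem 4.4.** *Fix any connected graph with N ≥ 2 agents, any placement, and an integer K ≥ Δ. Put J = 1 + ⌊log₂Δ⌋. There is a problem of dimension O(pK) satisfying Assumption 3.1, with a linear objective and an explicit Slater point, on which every admissible method has, at every agent after K rounds, error at least*

$$\frac{\rho\,cMR}{512\,J^2\sqrt{\ln 2N}\;K}.$$

*Proof.* We may assume that ρ > 0. Let λ attain the maximum in (1.1). Put θ = 8 ln 2N and r_j = 2^{j−1} for j = 1, …, J. Take independent Poisson variables ξ_{js} with means θλ_s r_j/ρ.

For each agent v, the variable

$$Z_v=\sum_j\ \sum_{s:\ \delta_{vs}\ge r_j}\xi_{js}$$

is Poisson. Its mean is at least (θ/ρ)Σ_s λ_sδ_{vs} ≥ θ, because the r_j not exceeding δ_{vs} have sum at least δ_{vs}. The Chernoff bound gives Pr(Z_v ≤ θ/2) ≤ exp(−θ/8) = 1/(2N). So, with probability at least 1/2, every Z_v exceeds θ/2.

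The nonnegative variable Σ_{j,s} ξ_{js}/r_j has mean Jθ/ρ. Hence there is an outcome in which every Z_v exceeds θ/2 and this variable is at most 2Jθ/ρ. For that outcome, set y^j_s = √(2J/θ) ξ_{js}.

For each v, one of the J inner sums in Z_v is at least θ/(2J). Since ξ_{js}² ≥ ξ_{js}, condition (4.2) holds. Moreover,

$$Y\le\sqrt{\frac{2J}\theta}\cdot\frac{2J\theta}\rho=\frac{8J^{3/2}\sqrt{\ln2N}}\rho.$$

Proposition 4.3 now gives the bound. The dimension is (p + 1)T + 2, with T ≤ 4K. □

**Remark 4.5.** The second term in Theorem 4.1 is also necessary, by the known splitting argument of [3, 10]. Let n = ⌊K/Δ⌋ + 2, let all g_s ≡ −1, and take

$$F(x)=\frac L8\Big[(x_1-R/\sqrt n)^2+\sum_{l=2}^n(x_l-x_{l-1})^2\Big].$$

Give the odd and the even terms to two agents at distance Δ. By Proposition 2.1, coordinate l stays zero in all memories until (l − 1)Δ rounds have elapsed. Thus x_n = 0 after K ≥ Δ rounds, and the error is at least LR²/(8n²) ≥ LR²Δ²/(72K²).

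Theorems 4.1 and 4.4 give the following dichotomy.

**Corollary 4.6.** *Fix the graph, the placement and the constants in Assumption 3.1, and let the dimension be arbitrary. The optimal worst-case error of admissible methods after K rounds is O(1/K²) if some agent knows all the constraints, and Θ(1/K) otherwise.*

**Remark 4.7.** An iteration of the method in [8] consists of local operations and one block of consensus steps. It can therefore be simulated by one round on the complete graph. If no agent knows all the constraints, Proposition 4.3 applies on that graph with J = r₁ = 1 and y¹ = (1, …, 1). It gives a worst-case error of at least cMR/(64pk) at every agent after k iterations. For such placements, neither momentum, longer consensus blocks nor extra local proximal steps can improve the order 1/k.

**Remark 4.8.** In [8], each link of a connected graph G is active at least once in any B consecutive steps. If the links are bidirectional, and the agents know G and can identify their neighbours, then B steps simulate one round. Conversely, all the links may be active only at multiples of B. Both bounds thus carry over to this time-varying setting, with the number of steps multiplied by B.

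## 5. Examples

We write K(ε) for the optimal worst-case number of rounds, and let ε → 0 with the other parameters fixed. All implied constants are absolute. Each lower bound below uses Proposition 4.3 with J = 1, so no logarithm is lost. The upper bounds in the first three examples come from Theorem 4.1.

**Example 5.1 (one missing constraint).** On any connected graph, let p = N and A_s = V∖{s}. The matrix (δ_{vs}) is the identity, so ρ = 1/N. The choice r₁ = 1, y¹ = (1, …, 1) gives Y = N. Hence

$$K(\varepsilon)=\Theta\Big(\frac{cMR}{N\varepsilon}\Big).$$

The leading term is independent of the topology and decreases with the number of agents.

**Example 5.2 (private constraints).** Let p = N and A_s = {s}, so that ρ ≤ Δ. Let y¹ be the indicator of two vertices at distance Δ, and let r₁ = ⌈Δ/2⌉. Then Y ≤ 4/Δ, and K(ε) = Θ(ΔcMR/ε). This agrees with the dependence on Δ in [11].

**Example 5.3 (gaps on a ring).** Let G be a cycle, p = N, and r an integer with 1 ≤ r ≤ N/2. Suppose that constraint s is unknown exactly to the agents at distance less than r from s. Then δ_{vs} = max{0, r − δ(v, s)}. All row and column sums of this matrix equal r², so ρ = r²/N.

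Let y¹ be the indicator of ⌈N/r⌉ vertices with consecutive gaps at most r, and let r₁ = ⌈r/2⌉. Then (4.2) holds and Y ≤ 4N/r². Hence K(ε) = Θ(r²cMR/(Nε)).

**Example 5.4 (a logarithmic gap is necessary).** Let G be complete and p = 2q, with one agent for each q-element set of constraints. Then ρ = 1/2 and ln N = Θ(q). We show that, for L = 0,

$$K(\varepsilon)=\Theta\Big(\frac{cMR}{\varepsilon\sqrt q}\Big)=\Theta\Big(\frac{\rho\,cMR}{\varepsilon\sqrt{\ln N}}\Big).$$

For the lower bound, take r₁ = 1 and y¹ = q^{−1/2}(1, …, 1), so that Y = 2√q.

For the upper bound, we modify a phase of Algorithm 1, using the idea behind the dimension-free Helly theorem [1]. The function F is affine, so all agents know it after the initialization. For |S| ≤ q, put

$$X_S=\{F\le\eta\}\cap\bigcap_{s\in S}X_s.$$

Some agent can project onto each nonempty X_S. If one of these sets misses B_R, then η < F\*. Otherwise one agent runs the procedure of Section 2.2 on the sets X_{S_v}, with horizon k and all delays equal to 2. Either it certifies that η < F\*, or it finds a point x within 14R/k of every X_S.

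In the latter case, the agent collects in two more rounds the projections x_S of x onto all the sets X_S. For |S| < q, the inclusion X_{S∪{s}} ⊂ X_S gives

$$\operatorname{dist}(x_S,X_s)^2\le\|x_{S\cup\{s\}}-x_S\|^2\le\|x_{S\cup\{s\}}-x\|^2-\|x_S-x\|^2.$$

Start from S = ∅ and, q times, add an index s maximizing the left side. The right sides telescope to at most (14R/k)². So one of the points x_S satisfies

$$F(x_S)\le\eta,\qquad P(x_S)\le\frac{14MR}{k\sqrt q}.$$

With k = ⌈56cMR/(Γ√q)⌉, this point has F_c ≤ η + Γ/4 and can replace the average in Algorithm 1. Each phase takes k + O(1) rounds, and summing over the phases gives the upper bound. Thus the factor √(ln 2N) in Theorem 4.4 cannot be replaced by one of smaller order.

## 6. Conclusion

For linear-span methods in unrestricted dimension, the game value ρ determines the leading communication cost of partially shared constraints up to a factor O(J²√(ln 2N)), on every connected graph and for every placement. It passes from zero for common constraints to the order of the diameter for private ones. A rate better than 1/K is possible exactly when some agent knows all the constraints.

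The square-root factor is necessary, but we do not know whether the factor J² = (1 + ⌊log₂Δ⌋)² can be removed. The bounds count rounds only, and the effect of a limit on message size also remains open.

## References

[1] K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai, "Theorems of Carathéodory, Helly, and Tverberg without dimension", *Discrete Comput. Geom.* **64** (2020) 233–258.

[2] S. A. Alghunaim, E. K. Ryu, K. Yuan and A. H. Sayed, "Decentralized proximal gradient algorithms with linear convergence rates", arXiv:1909.06479.

[3] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization", *Adv. Neural Inf. Process. Syst.* **28** (2015) 1756–1764.

[4] D. Blackwell, "An analog of the minimax theorem for vector payoffs", *Pacific J. Math.* **6** (1956) 1–8.

[5] A. I. Chen and A. Ozdaglar, "A fast distributed proximal-gradient method", *50th Annual Allerton Conference* (2012) 601–608.

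[6] Y. Chen, G. Lan, Y. Ouyang and W. Zhang, "Fast bundle-level methods for unconstrained and ball-constrained convex optimization", *Comput. Optim. Appl.* **73** (2019) 159–199.

[7] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization", *Math. Program.* **149** (2015) 1–45.

[8] J. Li, C. Wu, Z. Wu, Q. Long and X. Wang, "Distributed proximal-gradient method for convex optimization with inequality constraints", *ANZIAM J.* **56** (2014) 160–178.

[9] A. Nedić, A. Ozdaglar and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks", *IEEE Trans. Automat. Control* **55** (2010) 922–938.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks", *Proc. 34th ICML* (2017) 3027–3036.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks", arXiv:1806.00291.

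[12] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives", *Adv. Neural Inf. Process. Syst.* **29** (2016).

[13] D. Yarmoshik, N. T. Nguyen, A. Rogozin and A. Gasnikov, "Decentralized optimization with mixed affine constraints", arXiv:2602.04479.

[14] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization", arXiv:2506.15387.

[15] J. Zhu, Y. Lin, A. Velasquez and J. Liu, "Resilient constrained consensus over complete graphs via feasibility redundancy", arXiv:2203.14123.
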